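\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\N}{N}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sig}{\Sigma}

\title{\bf Posterior Contraction for Factorial Causal Forests:\\
a direct proof from two likelihood ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The factorial causal forest of \citet{sarti} gives each main effect and interaction
of several binary treatments its own sum of trees. Its main theorem asserts that the
posterior finds every effect at the near-minimax rate and the error covariance at a
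near-parametric rate. We give a direct proof, which bounds the likelihood ratio for
the mean given the covariance, and then for the covariance given the mean. It uses no
tests, no general contraction theorem and no earlier result about trees. Soft trees
are handled by a geometric series for the logistic function. The printed statement
needs two corrections, which we establish by counterexample: the covariance rate
requires smoothness $\alpha\ge d/2$ in dimension $d$, and hard trees cannot exploit
unlimited smoothness. When the number of trees has a prior, we prove the statement
for exactly those $\alpha$ for which it is true. For a fixed number of hard trees we
cover $\alpha\le1$, the largest range in which the rate for the effects holds for
every such number.

\smallskip\noindent Keywords: Bayesian causal forest; posterior contraction; soft
decision trees; error covariance; positivity.
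\end{abstract}

\section{Introduction}
Suppose a registry records which of two drugs each patient took, together with
several correlated laboratory values. An analyst fits one forest for the untreated
response, one for each drug and one for their interaction. She would like the fit to
be accurate for the treatments that were given. She also needs it to be accurate for
those that were not, since an effect compares the two. And she needs the error
covariance, which governs any joint statement about the outcomes.

Theorem~1 of \citet{sarti} promises all three. The argument offered for it combines
the testing theory of \citet{gv} with the tree theory of \citet{rp} and \citet{ly}.
That is a long route, and it leaves two steps open. The testing theory gives the
covariance only the slow rate of the mean. It also measures the error of the mean
only at each unit's own treatment.

This paper proves the result from first principles. (i)~Forests that are too large
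have too little prior mass to matter. (ii)~For the others, the Gaussian
log-likelihood is below a concave quadratic in the error of the mean. (iii)~Given an
accurate mean, the same is true for the error of the covariance. (iv)~Positivity
carries the bound to unobserved treatments. Table~\ref{tab} compares these steps
with the existing ones.

The printed theorem is not true for all smoothness levels. Theorem~\ref{thm} states
what we prove, and Proposition~\ref{prop} shows why its restrictions are there. The
printed statement also leaves the power $\kappa$ of $\log n$ unspecified. We take
$\kappa=2d+1$, which is not optimised and exceeds the exponents for a single
regression to which the appendix of \citet{sarti} refers.

\begin{table}[H]\centering\small
\caption{The existing route and its replacement.}\label{tab}
\begin{tabular}{@{}p{2.2cm}p{7.2cm}p{5.9cm}@{}}
\toprule
Step & Existing route & This paper\\
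\midrule
Mean & tests, Hellinger entropy and Kullback--Leibler neighbourhoods \citep{gv}
 & one union bound and one quadratic inequality, for hard and soft trees together\\
Soft trees & approximation by analytic kernels, with extra tail conditions for the
 ordinary posterior \citep{ly} & a geometric series; no upper bound on the tails of
 the bandwidth\\
Covariance & asserted \citep{sarti} & a second quadratic inequality\\
Effects & asserted \citep{sarti}, or obtained from a restricted eigenvalue assumption
 \citep{gd} & derived from positivity\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
Contraction rates for Bayesian forests begin with \citet{rp}, for hard trees and
$\alpha\le1$, and \citet{ly}, for soft trees and all $\alpha$. The latter avoid tests
by using a fractional posterior with known variance, and return to sieves for the
ordinary posterior. Later treatments \citep{rs,jr} use the framework of \citet{ggv}.
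So do \citet{gd}, whose multivariate varying-coefficient model is the closest to the
one studied here.

Bounding a Gaussian likelihood ratio directly is an established method for sparse and
structured linear models \citep{cv,gvz}. Discarding sets of tiny prior mass is also
standard \citep{bsw}. We use both ideas, and our count of rounded forests plays the
part that entropy plays elsewhere. The threshold $\alpha=d/2$ is familiar from
Bayesian estimation of an error variance \citep{jz}. Making a rough mean imitate
noise is the usual source of lower bounds for variance estimation \citep{wbcl}.

Our approximations use the classical finite-difference device behind Jackson's
theorem \citep{dl} and the sparse grids of Smolyak \citep[see][]{bg}. The link between
soft forests and kernel smoothing is due to \citet{ly}. \citet{mh} connect hard
forests with mixed smoothness through the limit of infinitely many trees. Our overlap
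lemma joins the dyadic decomposition of boxes, as used in discrepancy theory
\citep{mnt}, to regularised row sampling \citep{am}. Beyond scalar tail bounds, the
proofs import only two results, each stated where it is used: the extension of
H\"older functions and the matrix Chernoff inequality.

\section{The model and its priors}\label{sec:model}
The data are $n$ i.i.d.\ triples $(y_i,Z_i,x_i)\in\R^q\times\{0,1\}^T\times[0,1]^d$,
with $q,T,d$ fixed. The model is
\[
y_i\mid Z_i,x_i\sim\N_q\big(m(Z_i,x_i),\Sig\big),\qquad
m(z,x)=\sum_{S\subseteq\{1,\dots,T\}}\beta_S(x)\prod_{t\in S}z_t .
\]
Each $\beta_S$ is a forest, that is, a sum of $J$ binary trees. An internal node has
a coordinate $j$ and a cut $\gamma$. It sends $x$ to the right with a probability
called its \emph{gate}. In a \emph{hard} tree the gate is $1\{x_j\ge\gamma\}$. In a
\emph{soft} tree it is $\psi((x_j-\gamma)/\tau)$, where $\psi(u)=1/(1+e^{-u})$ and the
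bandwidth $\tau>0$ is shared by the nodes of that tree. Each leaf holds a vector
$\theta\in\R^q$, and its \emph{weight} at $x$ is the probability of reaching it. The
tree returns the weighted average of its leaf vectors.

Under the prior $\Pi$, the forests and $\Sig$ are independent, and $\Sig$ is
inverse-Wishart restricted to the band $c_\Sigma I\preceq\Sig\preceq C_\Sigma I$. The
number $J$ is either fixed, or random with $e^{-Cj}\le\Pi(J=j)\le Ce^{-cj}$ for
$j\ge1$. Given $J$, the trees are drawn independently by one of the following rules,
which correspond to the three priors named in \citet{sarti}.
\begin{itemize}
\item \emph{Hard, branching} \citep{cgm}. A node at depth $h$ splits with probability
$a(1+h)^{-b}$, where $0<a<1$ and $b>0$. The coordinate is uniform, and the cut is
uniform among the observed values that divide the node's points. A node with one
point is a leaf.
\item \emph{Hard, Poisson} \citep{rp}. Call a tree valid if it cuts at observed values
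and each leaf holds at least a fixed positive number of points. The number of leaves
is Poisson with mean $\lambda$ or $\lambda/J$, conditioned to be attainable. The tree
is uniform among valid trees with that many leaves.
\item \emph{Soft} \citep{ly}. Nodes split with probability $a(1+h)^{-b}$ along a
uniform coordinate, and the cut is uniform on that side of the node's box. The
bandwidth is independent of these, with density at least $c\tau^C$ near zero. Here
$J$ is random, as in the theorems of \citet{ly}.
\end{itemize}
Given the trees, the leaf vectors of $\beta_S$ are independent $\N_q(0,\Lambda_S/J)$,
the usual scaling, with $\Lambda_S$ fixed and positive definite.

\subsection{One size for every forest}
We identify $m$ with its list of forests. If $\beta_S$ has $J_S$ trees and $L_S$
leaves in all, with leaf vectors $\theta_{S\ell}$, the \emph{size} of $m$ is
\[
k(m)=\sum_S\Big(L_S+J_S\sum_{\ell}|\theta_{S\ell}|^2\Big).
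\]
Suppose every gate value and leaf coordinate of a forest with $L$ leaves is changed by
at most $\eta$, the gates staying in $[0,1]$. Making the changes one at a time shows
that the value of the forest changes by at most
\begin{equation}\label{eq:stable}
CL\eta\,\big(1+\max_\ell|\theta_\ell|\big).
\end{equation}

\subsection{Estimands and norms}
Let $1_S$ be the indicator vector of $S$. M\"obius inversion gives
\begin{equation}\label{eq:mobius}
\beta_S(x)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,m(1_{S'},x).
\end{equation}
Consistency and unconfoundedness make these contrasts causal effects, and have no
other role below. We put
\[
\|\beta\|_n^2=\frac1n\sum_i|\beta(x_i)|^2,\qquad
\|m\|_n^2=\frac1n\sum_i\sum_{z\in\{0,1\}^T}|m(z,x_i)|^2 .
\]
The second norm counts every treatment of every unit, so it dominates the empirical
norm at the observed pairs $(Z_i,x_i)$. Matrices carry the Frobenius norm.

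\section{Large-sample theory}
A subscript $0$ marks the truth, and ``whp'' means with probability tending to one.
The \emph{design} is $(Z_i,x_i)_{i\le n}$. Positive constants $c,C$ may depend on the
prior and the truth, but not on $n$, which is taken large.

\subsection{Posterior contraction}
\begin{assumption}[Positivity]\label{as:pos}
$\Pr(Z_i=z\mid x_i)\ge\pi_0>0$ for every $z$.
\end{assumption}
\begin{assumption}[Smoothness]
$\beta_{S,0}\in C^{\alpha_S}([0,1]^d)$ with $\alpha_S>0$. Here $C^\alpha$ consists of
the functions with bounded derivatives up to order $\lceil\alpha\rceil-1$, the highest
being H\"older of order $\alpha-\lceil\alpha\rceil+1$.
\end{assumption}
\begin{assumption}[Noise and design]\label{as:noise}
Given the design, the errors $y_i-m_0(Z_i,x_i)$ are independent $\N_q(0,\Sig_0)$ with
$\Sig_0$ in the band. The density of $x_i$ lies between two positive constants.
\end{assumption}

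Put $\bar\alpha=\infty$ for soft trees, $\bar\alpha=d$ for a random number of hard
trees, and $\bar\alpha=1$ for a fixed number of hard trees.

\begin{theorem}[Contraction]\label{thm}
Let Assumptions~\ref{as:pos}--\ref{as:noise} hold with
$\alpha:=\min_S\alpha_S\le\bar\alpha$. Put $\kappa=2d+1$ and
\[
\varepsilon_n=n^{-\alpha/(2\alpha+d)}(\log n)^\kappa,\qquad
\rho_n=\max\big\{n^{-1/2},\,n^{-2\alpha/(2\alpha+d)}\big\}(\log n)^\kappa .
\]
For a large enough constant $M$, and hence for any $M=M_n\to\infty$,
\[
\Pi\Big(\|m-m_0\|_n>M\varepsilon_n\ \text{ or }\
\max_S\|\beta_S-\beta_{S,0}\|_n>M\varepsilon_n\ \text{ or }\
\|\Sig-\Sig_0\|>M\rho_n\ \Big|\ \mathrm{data}\Big)\to0
\]
in probability.
\end{theorem}
When $\alpha\ge d/2$ we have $\rho_n=n^{-1/2}(\log n)^\kappa$, and this is the
conclusion of Theorem~1 of \citet{sarti}.

\begin{proof}
Let $E$ and $H=H(m)$ be the $n\times q$ matrices with rows $y_i-m_0(Z_i,x_i)$ and
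$(m-m_0)(Z_i,x_i)$. Put $w=n^{d/(2\alpha+d)}(\log n)^{2d}$ and
\[
G=\Big\{m:\ k(m)\le Cw,\ \ \max_{z,i}|(m-m_0)(z,x_i)|^2\le Cw/n\Big\}.
\]
Appendix~\ref{app:proofs} proves four facts, none of which involves the posterior.
There is $c_0>0$ such that whp, simultaneously for all $m,m',z$,
\begin{gather}
\textstyle\int e^{c_0k(m)}\,d\Pi(m)\le C,\tag{K}\label{K}\\
\Pi(G)\ge e^{-Cw},\tag{P}\label{P}\\
\|E^\top H\|\le C\sqrt{k(m)\log n}\,(1+\|H\|),\tag{N}\label{N}\\
\sum_{i}|(m-m')(z,x_i)|^2\le C\!\!\sum_{i:Z_i=z}\!\!|(m-m')(z,x_i)|^2
 +C\{k(m)+k(m')\}(\log n)^{2d+1}.\tag{O}\label{O}
\end{gather}
Write $p(m,\Sig)$ for the likelihood and $V_m=(E-H)^\top(E-H)/n$. By Chebyshev's
inequality, $\|V_{m_0}-\Sig_0\|\le\rho_n$ whp. The two likelihood ratios are
$R(m,\Sig)=p(m,\Sig)/p(m_0,\Sig)$ and $p(m,\Sig)/p(m,\Sig_0)$. They satisfy
\begin{align}
\log R(m,\Sig)&=\tr(\Sig^{-1}E^\top H)-\tfrac12\tr(\Sig^{-1}H^\top H)
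 \ \le\ Ck(m)\log n-c\|H\|^2,\label{eq:mean}\\
\log\frac{p(m,\Sig)}{p(m,\Sig_0)}&=-n\Delta(\Sig)
 -\tfrac n2\tr\big\{(\Sig^{-1}-\Sig_0^{-1})(V_m-\Sig_0)\big\}.\label{eq:cov}
\end{align}
The inequality follows from \eqref{N}. In \eqref{eq:cov},
$\Delta(\Sig)=\frac12\sum_j(\lambda_j-1-\log\lambda_j)$, where the $\lambda_j$ are the
eigenvalues of $\Sig^{-1/2}\Sig_0\Sig^{-1/2}$. Thus
$\Delta(\Sig)\asymp\|\Sig-\Sig_0\|^2$ on the band.

\emph{(i) Normalising constants.} Let $\bar H$ be the mean of $H$ under
$\Pi(\cdot\mid G)$. It depends only on the design and $\|\bar H\|^2\le Cw$, so
$\|E^\top\bar H\|\le w$ whp. Jensen's inequality on $G$ and \eqref{P} give
\begin{equation}\label{eq:den1}
\textstyle\int R(m,\Sig)\,d\Pi(m)\ge e^{-Cw}\qquad\text{for every $\Sig$ in the band.}
\end{equation}
The band is convex, so its part within $1/n$ of $\Sig_0$ contains a copy of the band
scaled by $c/n$, and has prior mass at least $n^{-C}$. Integrating \eqref{eq:cov} over
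that part gives
\begin{equation}\label{eq:den2}
\int\frac{p(m,\Sig)}{p(m,\Sig_0)}\,d\Pi(\Sig)\ge n^{-C}
\qquad\text{whenever }\|V_m-\Sig_0\|\le1 .
\end{equation}

\emph{(ii) Size.} By \eqref{eq:den1}, and \eqref{eq:den2} at $m_0$, the prior integral
of $p(m,\Sig)/p(m_0,\Sig_0)$ is at least $e^{-Cw}$. Given the design, its integral
over $\{k>M_1w\}$ has expectation $\Pi(k>M_1w)$, which is at most $Ce^{-c_0M_1w}$ by
\eqref{K}. For a large constant $M_1$, Markov's inequality gives
$\Pi(k>M_1w\mid\text{data})\to0$.

\emph{(iii) The mean given the covariance.} By \eqref{eq:mean} and \eqref{eq:den1},
for a large constant $M_2$ and uniformly in $\Sig$,
\[
\Pi\big(k\le M_1w,\ \|H\|^2>M_2w\log n\mid\Sig,\text{data}\big)
\le e^{Cw+(CM_1-cM_2)w\log n}\to0 .
\]
So the posterior concentrates on $F=\{k\le M_1w,\ \|H\|^2\le M_2w\log n\}$.

\emph{(iv) The covariance given the mean.} For $m\in F$, \eqref{N} gives
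\[
\|V_m-\Sig_0\|\le\rho_n+\big(2\|E^\top H\|+\|H\|^2\big)/n
\le\rho_n+Cw(\log n)/n\le C\rho_n .
\]
With $t=\|\Sig-\Sig_0\|$, the right side of \eqref{eq:cov} is therefore at most
$Cnt\rho_n-cnt^2$. This is below $-n\rho_n^2$ when $t>M\rho_n$ and $M$ is large. By
\eqref{eq:den2}, uniformly over $m\in F$,
\[
\Pi\big(\|\Sig-\Sig_0\|>M\rho_n\mid m,\text{data}\big)\le n^Ce^{-n\rho_n^2}\to0 .
\]

\emph{(v) Unobserved treatments.} Fix $m'\in G$. For $m\in F$, \eqref{O} and the
triangle inequality give $n\|m-m_0\|_n^2\le Cw(\log n)^{2d+1}\le Cn\varepsilon_n^2$.
By \eqref{eq:mobius}, the same bound holds for each $\beta_S-\beta_{S,0}$.
\end{proof}

\subsection{Limits of the statement}
\begin{proposition}[Counterexamples]\label{prop}
Whatever the value of $\kappa$, each of the following failures occurs for some fixed
truth satisfying Assumptions~\ref{as:pos}--\ref{as:noise} with all $\alpha_S=\alpha$.
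\begin{itemize}
\item[(a)] For hard trees, the rate $\varepsilon_n$ fails if $\alpha>d$. For a single
hard tree, it fails if $\alpha>1$.
\item[(b)] For each prior of \S\ref{sec:model}, the rate $n^{-1/2}(\log n)^\kappa$ for
$\Sig$ fails if $\alpha<\min(d/2,\bar\alpha)$.
\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{app:counter}, and Theorem~\ref{thm} does not use it.
When $J$ is random, the two results show that the printed theorem holds if and only if
$d/2\le\alpha\le\bar\alpha$.

\section{Discussion}
The proof treats the mean and the covariance in turn, as a Gibbs sampler does. This
also explains the covariance rate. An error in the mean disturbs the residual
covariance only by about its square, and that square falls to $n^{-1/2}$ when
$\alpha$ reaches $d/2$.

Some questions remain. We have not sought the best power of $\log n$. For a given
fixed $J\ge2$ we do not determine where in $[1,d]$ hard forests stop gaining from
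smoothness, and for fixed $J$ we do not decide the parametric covariance rate when
$1\le\alpha<d/2$. Our leaves are Gaussian, as in the model of \citet{sarti}; the
heavy-tailed leaves in the theorems of \citet{ly} are a different prior. As in the
theory section of \citet{sarti}, the forests split on $x$ alone, without an estimated
propensity score.

\begin{thebibliography}{99}\small
\bibitem[Alaoui and Mahoney(2015)]{am} A.~El Alaoui and M.~W. Mahoney. Fast randomized
kernel ridge regression with statistical guarantees. \emph{NeurIPS}, 2015.
\bibitem[Barron et~al.(1999)]{bsw} A.~Barron, M.~J. Schervish and L.~Wasserman. The
consistency of posterior distributions in nonparametric problems. \emph{Ann. Statist.}
27, 1999.
\bibitem[Bungartz and Griebel(2004)]{bg} H.-J. Bungartz and M.~Griebel. Sparse grids.
\emph{Acta Numerica} 13, 2004.
\bibitem[Castillo and van~der Vaart(2012)]{cv} I.~Castillo and A.~van~der Vaart.
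Needles and straw in a haystack: posterior concentration for possibly sparse
sequences. \emph{Ann. Statist.} 40, 2012.
\bibitem[Chipman et~al.(2010)]{cgm} H.~A. Chipman, E.~I. George and R.~E. McCulloch.
BART: Bayesian additive regression trees. \emph{Ann. Appl. Stat.} 4, 2010.
\bibitem[de~Jonge and van Zanten(2013)]{jz} R.~de~Jonge and H.~van Zanten.
Semiparametric Bernstein--von Mises for the error standard deviation. \emph{Electron.
J. Stat.} 7, 2013.
\bibitem[DeVore and Lorentz(1993)]{dl} R.~A. DeVore and G.~G. Lorentz.
\emph{Constructive Approximation}. Springer, 1993.
\bibitem[Gao et~al.(2020)]{gvz} C.~Gao, A.~W. van~der Vaart and H.~H. Zhou. A general
framework for Bayes structured linear models. \emph{Ann. Statist.} 48, 2020.
\bibitem[Ghosal et~al.(2000)]{ggv} S.~Ghosal, J.~K. Ghosh and A.~W. van~der Vaart.
Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 2000.
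\bibitem[Ghosal and van~der Vaart(2007)]{gv} S.~Ghosal and A.~van~der Vaart.
Convergence rates of posterior distributions for noniid observations. \emph{Ann.
Statist.} 35, 2007.
\bibitem[Ghosh and Deshpande(2026)]{gd} S.~Ghosh and S.~K. Deshpande. Multivariate
varying-coefficient BART with graphical horseshoe priors. arXiv:2606.29114, 2026.
\bibitem[Jeong and Ro\v{c}kov\'a(2023)]{jr} S.~Jeong and V.~Ro\v{c}kov\'a. The art of
BART: minimax optimality over nonhomogeneous smoothness in high dimension. \emph{J.
Mach. Learn. Res.} 24, 2023.
\bibitem[Linero and Yang(2018)]{ly} A.~R. Linero and Y.~Yang. Bayesian regression tree
ensembles that adapt to smoothness and sparsity. \emph{J. R. Stat. Soc. B} 80, 2018.
\bibitem[Matou\v{s}ek et~al.(2020)]{mnt} J.~Matou\v{s}ek, A.~Nikolov and K.~Talwar.
Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.}, 2020.
\bibitem[McCartan and Huang(2026)]{mh} C.~McCartan and M.~Huang. Seeing the forest for
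the trees: the Gaussian process limit of BART. arXiv:2607.28844, 2026.
\bibitem[Ro\v{c}kov\'a and Saha(2019)]{rs} V.~Ro\v{c}kov\'a and E.~Saha. On theory for
BART. \emph{AISTATS}, 2019.
\bibitem[Ro\v{c}kov\'a and van~der Pas(2020)]{rp} V.~Ro\v{c}kov\'a and S.~van~der Pas.
Posterior concentration for Bayesian regression trees and forests. \emph{Ann.
Statist.} 48, 2020.
\bibitem[Sarti(2026)]{sarti} D.~A. Sarti. Factorial multivariate Bayesian causal
forests: heterogeneous main and interaction effects of multiple treatments on
correlated outcomes. arXiv:2609.31332, 2026.
\bibitem[Stein(1970)]{stein} E.~M. Stein. \emph{Singular Integrals and
Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem[Tropp(2012)]{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem[Wang et~al.(2008)]{wbcl} L.~Wang, L.~D. Brown, T.~T. Cai and M.~Levine. Effect
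of mean on variance function estimation in nonparametric regression. \emph{Ann.
Statist.} 36, 2008.
\end{thebibliography}

\appendix
\section{Appendix: proofs of the four facts}\label{app:proofs}

\subsection{Size and noise}
\begin{lemma}[Size]
Inequality \eqref{K} holds for every design.
\end{lemma}
\begin{proof}
Given $J$, a tree has $\ell$ leaves with probability at most $C2^{-\ell}$. Under the
Poisson rule this probability is at most $\lambda^{\ell-1}/\ell!$. Under the branching
rules there are at most $4^\ell$ shapes, and in each shape all but a bounded number of
the splits are deep enough to have probability below $1/8$.

Thus $J$, the number of leaves per tree, and the contribution $1+J|\theta|^2$ of a
leaf all have uniform exponential tails, each given the earlier stages. A variable $X$
with such tails has $\E e^{uX}\le e^{Cu}$ for small $u>0$. Apply this to the leaves,
then to the trees, then to $J$.
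\end{proof}

\begin{lemma}[Noise]\label{lem:noise}
Inequality \eqref{N} holds whp.
\end{lemma}
\begin{proof}
Condition on the design. Whp $\|E\|\le C\sqrt n$, which settles the case $k(m)>n$. Now
fix an integer $l\le n$ and consider those $m$ with $\lceil k(m)\rceil=l$. Round the
leaf coordinates, and the gate values at $x_1,\dots,x_n$, down to multiples of
$n^{-3}$. Since $|\theta|\le\sqrt n$, \eqref{eq:stable} shows that this turns $H$ into
a matrix $H'$ with $\|H-H'\|\le C/n$.

There are at most $n^{Cl}$ possible matrices $H'$, because there are at most $C^l$
shapes and at most $n^C$ outcomes at each node. This is clear for a leaf or a hard
gate. A rounded soft gate on coordinate $j$ is determined by which of the half-planes
\[
\{(\gamma,\tau):\ \gamma+\tau\,\psi^{-1}(u/n^3)\le x_{ij}\},\qquad
i\le n,\quad u=1,\dots,n^3-1,
\]
contain $(\gamma,\tau)$. The boundaries of these $n^4$ or fewer half-planes divide the
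plane into $O(n^8)$ pieces.

For fixed $H'$, each entry of $E^\top H'$ is centred Gaussian with variance at most
$C\|H'\|^2$. A union bound over $H'$ and $l$ gives
$\|E^\top H'\|\le C\sqrt{l\log n}\,\|H'\|$ for all of them whp. Finally
$\|E^\top(H-H')\|\le1$.
\end{proof}

\subsection{Overlap}
We use the matrix Chernoff inequality \citep[Theorem~1.1]{tropp} in this form. If
independent $p\times p$ matrices satisfy $0\preceq X_i\preceq BI$ and
$\sum_i\E X_i\succeq\pi_0I$, then $\sum_iX_i\succeq\frac12\pi_0I$ with probability at
least $1-pe^{-\pi_0/(8B)}$.

\begin{lemma}[Overlap]
Inequality \eqref{O} holds whp.
\end{lemma}
\begin{proof}
Condition on the covariates and treat one outcome coordinate at a time. Replace each
covariate by its rank in $\{1,\dots,2^s\}$, where $s=\lceil\log_2n\rceil$. A dyadic
box is a product of dyadic intervals of ranks, and there are $p\le(4n)^d$ of them. Let
$\chi_i\in\{0,1\}^p$ mark those containing unit $i$, so that $|\chi_i|^2=(s+1)^d$.

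Every box of ranks is a disjoint union of at most $(2s)^d$ dyadic boxes, and the
leaves of a hard tree are disjoint boxes. Hence the tree has values $u^\top\chi_i$ for
some $u$ with $|u|^2\le(2s)^d\sum_\ell\theta_\ell^2$. A soft tree is an average of hard
trees with the same leaf values: add to each cut an independent logistic variable of
scale $\tau$. By convexity it has such a representation too. Summing over trees, and
using Cauchy--Schwarz,
\[
(m-m')(z,x_i)=u^\top\chi_i\quad\text{for all }i,\qquad
|u|^2\le Cs^d\{k(m)+k(m')\}.
\]
Let $W=\sum_i\chi_i\chi_i^\top+\nu I$, with $\nu=\lceil Cs^{d+1}\rceil$. Apply the
Chernoff inequality to the matrices $1\{Z_i=z\}W^{-1/2}\chi_i\chi_i^\top W^{-1/2}$
together with $\nu$ copies of $W^{-1}$. Positivity gives the condition on the means,
and $B=(s+1)^d/\nu$ will do. For large $C$ we get, whp and for every $z$,
\[
\tfrac12\pi_0W\preceq\sum_{i:Z_i=z}\chi_i\chi_i^\top+\nu I .
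\]
Evaluating both quadratic forms at $u$ gives \eqref{O}.
\end{proof}

\subsection{Approximation and prior mass}
Let $N\asymp n^{1/(2\alpha+d)}$ be a power of two. Then
$w\asymp N^d(\log n)^{2d}\asymp nN^{-2\alpha}(\log n)^{2d}$.

\begin{lemma}[Approximation]\label{lem:approx}
Let $f\in C^\alpha([0,1]^d)$. There is a soft forest with bounded leaf vectors,
$O(\log^dn)$ trees and $O(N^d)$ leaves per tree that is within
$O(N^{-\alpha}\log^dn)$ of $f$ on $[0,1)^d$. Its bandwidths are of order $1/N$, and
each cut lies in the closed side of its node's box. If $\alpha\le d$, a hard forest
meets the same bounds, each tree being a grid of at most $N^d$ congruent boxes. If
$\alpha\le1$, one hard tree suffices.
\end{lemma}
\begin{proof}
Put $r=\lceil\alpha\rceil$.

\emph{Hard trees.} For $\alpha\le1$, use the grid of cubes of side $1/N$. For
$\alpha\le d$, let $P_j$ be the operator that rounds an argument down to a multiple of
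$2^{-j}$, with $P_{-1}=0$, and expand
$f=\sum_{j_1,\dots,j_d\ge0}\bigotimes_{t=1}^d(P_{j_t}-P_{j_t-1})f$. Each term is
constant on a grid of $2^{|j|}$ boxes, where $|j|=\sum_tj_t$. If, say,
$j_1\ge\dots\ge j_d$, the differences in the first $r$ coordinates bound the term by
\[
C2^{-j_1-\dots-j_{r-1}-(\alpha-r+1)j_r}\le C2^{-\alpha|j|/d}.
\]
Keep one tree for each term with $2^{|j|}\le N^d$. The other terms sum to
$O(N^{-\alpha}\log^{d-1}n)$.

\emph{Soft trees: smoothing.} A $C^\alpha$ function on the cube extends to a
$C^\alpha$ function on $\R^d$ \citep[Chapter~VI]{stein}. The extension satisfies
$|\sum_{s=0}^r(-1)^s\binom rsf(x+sv)|\le C|v|^\alpha$ for all $x,v$. Take $v=U/N$,
where $U$ has independent logistic coordinates, and average. This gives
\[
f=\sum_{s=1}^r(-1)^{s+1}\binom rs f_{s/N}+O(N^{-\alpha}),\qquad
f_\tau(x)=\int_{\R^d}f(y)\prod_{j=1}^d\frac1\tau\,
\psi'\Big(\frac{x_j-y_j}\tau\Big)\,dy .
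\]
It is enough to approximate each $f_\tau$, $\tau=s/N$, to within $O(1/n)$.

\emph{The geometric series.} For $p=\psi(u)$ and $v\ge0$ we have
$\psi(u+v)=p/\{1-(1-p)(1-e^{-v})\}$. Expand and differentiate in $v$:
\begin{equation}\label{eq:series}
\psi'(u+v)=\sum_{l\ge1}l(1-e^{-v})^{l-1}e^{-v}\cdot p(1-p)^l .
\end{equation}
Work first in one coordinate $x\in[0,1]$, and write $p_\gamma=\psi((x-\gamma)/\tau)$ for
$\gamma$ in the grid $\{0,1/N,\dots,1\}$. For $y\le1$, apply \eqref{eq:series} with
$p=p_\gamma$ and $v=(\gamma-y)/\tau$, where $\gamma$ is the least grid point
$\ge y$. For $y>1$, use that $\psi'$ is even, and take $p=1-p_1$ and $v=(y-1)/\tau$.
We obtain
\[
\frac1\tau\,\psi'\Big(\frac{x-y}\tau\Big)=\sum_\phi\omega_\phi(y)\,\phi(x),
\qquad\omega_\phi\ge0,\quad\int\omega_\phi\le1,
\]
where $\phi$ runs over the functions $p_\gamma(1-p_\gamma)^l$ and $(1-p_1)p_1^l$ with
$l\ge1$. Each term has $y$-integral at most $(2/3)^l$. Indeed, for the terms coming
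from $0<y\le1$ we have $v\le1$, so $\int\omega_\phi\le(1-1/e)^l$, and for the others
$\phi\le2^{-l}$ on $[0,1]$.

Keep only the terms with $l\le D=\lceil C\log n\rceil$. For large $C$ this removes at
most $1/n$ of the kernel's unit mass. Multiplying over coordinates and integrating
against $f$ gives
\begin{equation}\label{eq:expand}
f_\tau(x)=\sum_{\phi_1,\dots,\phi_d}\theta_{\phi_1\dots\phi_d}\,
\phi_1(x_1)\cdots\phi_d(x_d)+O(1/n),\qquad
|\theta_{\phi_1\dots\phi_d}|\le\|f\|_\infty .
\end{equation}

\emph{Assembling the trees.} Divide the grid into $D$ progressions of step $D/N$. For
each progression build a tree that visits its points in decreasing order, cuts $D+1$
times at each, and always continues in the left child. It has $O(N)$ leaves, among
them leaves of weight
\[
p_\gamma(1-p_\gamma)^l\prod_{\gamma'>\gamma}(1-p_{\gamma'})^{D+1},
\qquad 1\le l\le D,
\]
with $\gamma,\gamma'$ in the progression. Since
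$(1-p_\gamma)p_{\gamma'}\le e^{-(\gamma'-\gamma)/\tau}\le e^{-D/r}$, this weight is
within $CNe^{-D/r}$ of $p_\gamma(1-p_\gamma)^l$. One more tree, which cuts $D+1$ times
at $1$ and continues to the right, supplies the weights $(1-p_1)p_1^l$.

For each $d$-tuple of these $D+1$ trees, use the first on $x_1$, attach to each of its
leaves a copy of the second on $x_2$, and so on. Leaf weights multiply. We get
$(D+1)^d$ trees with $O(N^d)$ leaves each, and one leaf for every product in
\eqref{eq:expand}. Give that leaf the corresponding coefficient, and give unused
leaves zero. The added error is at most $C(ND)^dNe^{-D/r}$, which is below $1/n$ when
the constant in $D$ is large.
\end{proof}

\begin{lemma}[Prior mass]\label{lem:mass}
If $\alpha\le\bar\alpha$, then \eqref{P} holds whp.
\end{lemma}
\begin{proof}
The forests are independent, so consider one. Take the approximant of $\beta_{S,0}$
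from Lemma~\ref{lem:approx}, padded with unsplit zero trees if $J$ is fixed. It has
$J\le C\log^dn$ trees and $L\le CN^d\log^dn\le n$ leaves. We claim that, with prior
probability at least $n^{-CL}$, the trees have the same shapes and, with the same leaf
vectors, reproduce its values at $x_1,\dots,x_n$ to within $O(1/n)$.

For hard trees, whp each box of the approximant holds at least $cn/N^d$ points, by the
binomial Chernoff bound. Moving each cut up to the next observed value in its node
then gives a valid tree that divides the points in the same way. Under either hard
rule, a given valid tree with $\ell$ leaves has probability at least $n^{-C\ell}$. For
the branching rule multiply over its nodes. For the Poisson rule note that there are
at most $(4dn)^\ell$ such trees.

For soft trees, describe each cut by its relative position in the side of its box.
Under the prior these positions are independent and uniform on $[0,1]$. With
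probability at least $n^{-CL}$, the shapes and coordinates are right, and all relative
positions and bandwidths are within $n^{-4}$ of their targets. By induction on depth,
the cuts are then within $n^{-3}$. The gates are within $CNn^{-3}\le Cn^{-2}$, and
\eqref{eq:stable} proves the claim.

Given the trees, all leaf vectors fall within $n^{-2}$ of their bounded targets with
probability at least $n^{-CL}e^{-CJL}$. On these events the forest has size $O(JL)$
and error $O(N^{-\alpha}\log^dn)=O(\sqrt{w/n})$. Since $L\log n+JL\le Cw$, \eqref{P}
follows.
\end{proof}

\section{Appendix: the counterexamples}\label{app:counter}
Take $T=q=1$, uniform covariates, and a treatment assigned by an independent fair
coin. Let $\Sig_0=1$, with band $[1/2,2]$, and let the treatment have no effect. Write
$\mu=\beta_\varnothing$. It remains to choose $\mu_0$.

\subsection{Hard trees}
\begin{proof}[Proof of Proposition~\ref{prop}(a)]
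The obstruction is a linear truth, as noted after Corollary~4.1 of \citet{rp}.

First take $\mu_0(x)=x_1$. Using one tree with about $n^{1/3}$ slabs in
Lemma~\ref{lem:mass} gives \eqref{P} with $w=n^{1/3}\log n$. By step~(ii), the
posterior concentrates on $k\le k_n=Cw$. Such a forest takes at most $k_n$ values on
each line parallel to the first axis. So the set $\{|\mu-\mu_0|\le t\}$ has volume at
most $1/4$ for $t=1/(8k_n)$.

For a single tree take $\mu_0(x)=\sum_jx_j$. Step~(ii) with smoothness $1$ gives
$k\le k_n=Cn^{d/(2+d)}(\log n)^{2d}$. A box of volume $v$ has a side of length at least
$v^{1/d}$, so a leaf of that volume meets $\{|\mu-\mu_0|\le t\}$ in volume at most
$2tv^{1-1/d}$. By concavity the total is at most $2tk_n^{1/d}$, which equals $1/4$ for
$t=k_n^{-1/d}/8$.

In both cases round cuts and leaves down to multiples of $n^{-3}$. Whp no two units
are that close in any coordinate, so the values $\mu(x_i)$ change by at most $n^{-2}$.
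The rounded forests lie in a deterministic family of $n^{Ck_n}=e^{o(n)}$ forests, each
obeying the volume bound. By Hoeffding's inequality and a union bound, whp each has
error above $t$ at half of the units or more. Hence the posterior concentrates on
$\|\mu-\mu_0\|_n\ge t/2$. Up to logarithms, $t$ is $n^{-1/3}$ in the first case and
$n^{-1/(2+d)}$ in the second. These exceed $\varepsilon_n$ by a power of $n$ when
$\alpha>d$ and $\alpha>1$, respectively.
\end{proof}

\subsection{The covariance}
\begin{proof}[Proof of Proposition~\ref{prop}(b)]
Choose $\alpha<\alpha_1<\alpha_2<\min(d/2,\bar\alpha)$, and put
\[
N=n^{1/(2\alpha+d)},\qquad A=n^{-\alpha_1/(2\alpha_1+d)},\qquad
\eta=A^2N^{2\alpha}=nA^2/N^d .
\]
Then $n^{-1/2+c}\le A^2\le\eta\le n^{-c}$. Take a smooth, compactly supported
$\varphi$ with $\sum_{j\in\mathbb Z^d}\varphi(\cdot-j)^2=1$. With independent standard
Gaussians $\xi_j$, set $g_n(x)=A\sum_j\xi_j\varphi(Nx-j)$. On the cube,
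$\E\|g_n\|_{C^\alpha}\le C\sqrt{\eta\log n}\to0$.

\emph{One sample size.} Fix a smooth $f$ and generate the data from $\mu_0=f+g_n$. We
claim that, averaging over $g_n$ and the data,
\begin{equation}\label{eq:fail}
\E\,\Pi\big(|\Sig-1|\le A^2/2\mid\text{data}\big)\to0 .
\end{equation}
Repeat the proof of Theorem~\ref{thm} with smoothness $\alpha_2$, with $f$ in place of
$m_0$ and $1+A^2$ in place of $\Sig_0$. The vector $E$ now includes $g_n$. Given the
design, it is centred Gaussian with variances $1+A^2$. Its other covariances are at
most $A^2$ in absolute value, and vanish for units more than $C/N$ apart. Whp each
unit has $O(n/N^d)$ such neighbours, so $\operatorname{Cov}(E)\preceq sI$ with
$s=1+C\eta$. Hence $\|E\|^2/n=1+A^2+O_P(n^{-1/2})$, and Lemma~\ref{lem:noise} and
steps~(i), (iii) and~(iv) apply as written.

Only step~(ii) used a correctly specified likelihood, and we replace it. The Gaussian
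moment generating function gives $\E R(m,s)\le1$, given the design. For
$\Sig\ge1-A^2$ we have $s/\Sig\le1+C\eta$. So \eqref{eq:mean} and $\eta\log n\to0$ give
\[
R(m,\Sig)=R(m,s)^{s/\Sig}\le1+R(m,s)\,e^{C\eta k(m)\log n}
\le1+R(m,s)\,e^{c_0k(m)/2}.
\]
The last expression is free of $\Sig$. By \eqref{K}, its prior integral over
$\{k>M_1w\}$ has expectation at most $Ce^{-c_0M_1w/2}$. With \eqref{eq:den1}, this
shows that $\Pi(k>M_1w,\ \Sig\ge1-A^2\mid\text{data})\to0$. On $\{k\le M_1w\}$,
steps~(iii) and~(iv) place $\Sig$ within $M\rho_n=o(A^2)$ of $1+A^2$. This proves
\eqref{eq:fail}.

\emph{One fixed truth.} Take the $g_n$ independent. Choose $1=n_0<n_1<\cdots$ so that,
for $j\ge1$, we have $\E\|g_{n_j}\|_{C^\alpha}\le2^{-j}/n_{j-1}$, and the left side of
\eqref{eq:fail} at $n=n_j$, averaged over $f=\sum_{1\le l<j}g_{n_l}$, is at most
$2^{-j}$. Dominated convergence permits the second requirement. Then
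$\mu_0=\sum_{j\ge1}g_{n_j}$ lies in $C^\alpha$ almost surely. The terms after the $j$th
change the law of $n_j$ observations by at most
$\sqrt{n_j}\,\|\sum_{l>j}g_{n_l}\|_\infty$ in total variation, and this has mean at
most $2^{-j}$. So under this $\mu_0$ the expectations in \eqref{eq:fail} are summable
along $(n_j)$. For almost every $\mu_0$, the posterior mass of $|\Sig-1|\le A^2/2$
therefore tends to zero in probability along $(n_j)$. Since $A^2\ge n^{-1/2+c}$, the
rate $n^{-1/2}(\log n)^\kappa$ fails.
\end{proof}

\end{document}
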